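# Splitting Methods for Arbitrary Solvable Sums of m-Accretive Operators in Separable $L^p$ Spaces, $1<p\le 2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hilbert space, a zero of the sum of two maximal monotone operators can be found from their resolvents whenever it exists. We prove that this remains true for m-accretive operators in every separable real $L^p$ space with $1<p\le2$, including $L^p[0,1]$. A single deterministic method, which evaluates each resolvent once per step, converges in norm to a zero of every sum that has one. No continuity, inverse strong accretivity or constraint qualification is assumed. The computations between evaluations are unrestricted, and no rate is obtained. In contrast, in $L^p[0,1]$ with $1<p<\infty$, $p\ne2$, no deterministic method converges even weakly to a fixed point of the Douglas–Rachford operator for every solvable sum. We also show that separability cannot be omitted when $p<2$.

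## 1. Introduction

Many stationary problems of nonlinear analysis take the form

$$0\in Az+Bz, \tag{1.1}$$

where the resolvents $J_r^A=(I+rA)^{-1}$ and $J_r^B=(I+rB)^{-1}$ are available but the resolvent of the sum is not. We write $J^A=J_1^A$. For maximal monotone operators in a Hilbert space, Lions and Mercier [1] proved that the iterates of the Douglas–Rachford operator

$$T=J^A(2J^B-I)+I-J^B \tag{1.2}$$

converge weakly to a fixed point as soon as (1.1) is solvable (see also [2]). A fixed point encodes a *Kuhn–Tucker pair*, that is, a solution $z$ together with a multiplier $u\in Az\cap(-Bz)$. Projective methods [3, 4] compute such pairs under the same hypothesis. Combettes and Nguyen [5] extended them, using Bregman resolvents, to monotone operators from a reflexive space into its dual.

López, Martín-Márquez, Wang and Xu [6] took up the splitting problem for accretive operators, which map a Banach space into itself. They proved convergence of forward-backward methods in uniformly convex and $q$-uniformly smooth spaces, such as $L^p$, when one operator is single valued and inverse strongly accretive (see also [7]). The product formulas of semigroup theory [8, 9] allow two multivalued operators, but impose a range condition on the sum or its closure. We ask whether, in $L^p$, solvability of (1.1) alone is enough.

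By a splitting method we mean any deterministic procedure whose only access to $A$ and $B$ is through values of their resolvents, as in the oracle model of [10]. This class is much larger than the linear schemes studied in [11]. We prove the following.

- In every separable $L^p$ with $1<p\le2$, there is a splitting method that converges in norm to a solution for all m-accretive $A,B$ for which (1.1) is solvable (Theorem 3.7). It tolerates errors with known bounds tending to zero.
- In $L^p[0,1]$ with $p\neq2$, no splitting method converges weakly to a fixed point of (1.2) for all such $A,B$ (Theorem 3.9).

Thus in $L^p[0,1]$ with $1<p<2$ a solution can always be found, while a Kuhn–Tucker pair cannot.

The first result is an existence theorem, not a practical algorithm: the method explores a dense sequence and searches over the operators consistent with its data. Some departure from the usual schemes is necessary, since for $p\ne2$ the resolvents can preserve a closed sublattice that contains no solution (Theorem 3.10). We do not know whether the first result holds in $L^p[0,1]$ for $p>2$.

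The difficulty is that the duality mapping of $L^p[0,1]$, $p\ne2$, is not weakly continuous [12]. One therefore cannot pass to weak limits in the accretivity inequalities. We overcome this in two steps. First, Proposition 3.5 turns solutions of nearby problems into an exact solution of the given problem, and almost preserves a pointwise bound on the multipliers. Second, we keep these bounds from accumulating by updating them with Bregman projections [13], in the spirit of online covering algorithms [14]. The resulting choices are organized by Gold's principle of identification by enumeration [15].

Section 2 collects the tools. Section 3 contains the convergence and impossibility theorems. Section 4 treats finite sums, resolvents of sums and variational inequalities.

## 2. Preliminaries

Throughout, $X=L^p(\Omega,\mu)\neq\{0\}$ is real and $1<p<\infty$. We write $\langle x,f\rangle=\int xf\,d\mu$, and $\rightharpoonup$ denotes weak convergence. Inequalities between functions hold almost everywhere. Put $\varphi(s)=|s|^{p-1}\operatorname{sgn}s$. The generalized duality mapping $j(x)=\varphi\circ x$ is the gradient of $\|x\|^p/p$ and is uniformly continuous on bounded sets. The function $\|\cdot\|^p$ is uniformly convex on bounded sets [16].

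An operator $A$ is *accretive* if $\|x-x'\|\le\|x-x'+r(a-a')\|$ for $a\in Ax$, $a'\in Ax'$ and $r>0$. By [17], this is equivalent to

$$\langle a-a',j(x-x')\rangle\ge0. \tag{2.1}$$

It is *m-accretive* if, in addition, $I+A$ is onto. Its resolvents are then everywhere defined and nonexpansive. Moreover,

$$a_n\in Ax_n,\quad x_n\to x,\quad a_n\rightharpoonup a\quad\Longrightarrow\quad a\in Ax. \tag{2.2}$$

To see this, pass to the limit in (2.1) with $x'=J^A(x+a)$ and $a'=x+a-x'$.

**Lemma 2.1** (see Barbu [18]). *If $A$ is m-accretive in a Banach space $Y$ and $F:Y\to Y$ is continuous and accretive, then $A+F$ is m-accretive.*

**Lemma 2.2** (see Heinrich [19]). *Every ultrapower of an $L^p$ space is linearly isometric to an $L^p$ space.*

The next lemma follows from Lyapunov's convexity theorem.

**Lemma 2.3** (see [20]). *Given finitely many integrable functions on a nonatomic probability space, and positive numbers $\nu_1,\dots,\nu_m$ with sum $1$, there is a partition into sets of measures $\nu_1,\dots,\nu_m$ such that each function has the same mean on all these sets.*

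**Lemma 2.4.** *Let $P$ be a contractive linear projection on a Banach space $Y$, and let $M$ be m-accretive in $P(Y)$. Then $x\mapsto Mx+\ker P$ is m-accretive in $Y$, with resolvents $J_r^MP$.*

*Proof.* For $a\in Mx$, $a'\in Mx'$ and $v\in\ker P$, applying $P$ gives

$$\|x-x'+r(a-a'+v)\|\ge\|x-x'+r(a-a')\|\ge\|x-x'\|.$$

Also, $q\in x+rMx+\ker P$ if and only if $Pq\in x+rMx$. □

With $1/p+1/p'=1$, the *Bregman distance* is

$$V(f,h)=\frac{\|f\|^p}{p}+\frac{\|h\|^p}{p'}-\langle f,j(h)\rangle\ge0. \tag{2.3}$$

It is bounded and uniformly continuous on bounded sets. It tends to infinity as $\|h\|\to\infty$, uniformly for bounded $f$.

**Lemma 2.5.** *Let $H\subset X$ be nonempty, closed and convex, and suppose that $f\in H$ and $g\ge f$ imply $g\in H$. For $h\in X$, let $\Pi h$ minimize $V(\cdot,h)$ over $H$. Then*

$$\Pi h\ge h,\qquad V(f,\Pi h)\le V(f,h)\quad(f\in H). \tag{2.4}$$

*Proof.* The minimizer $h'=\Pi h$ exists, is unique, and satisfies $\langle f-h',j(h')-j(h)\rangle\ge0$ for $f\in H$. Letting $f$ range over all functions above $h'$ gives $j(h')\ge j(h)$, hence $h'\ge h$. The second assertion follows from

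$$V(f,h)-V(f,h')=V(h',h)+\langle f-h',j(h')-j(h)\rangle.\qquad\square$$

A *problem* is a pair $\pi=(A,B)$ of m-accretive operators in $X$. We write $\pi_n\to\pi$ if $J^{A_n}q\to J^Aq$ and $J^{B_n}q\to J^Bq$ for every $q\in X$. For $w=(z,u)\in X^2$, put $|w|=\max(|z|,|u|)$, and let $\|w\|$ be the norm of $|w|$ in $X$. The *residual*

$$\rho_\pi(w)=\|J^A(z+u)-z\|+\|J^B(z-u)-z\| \tag{2.5}$$

is continuous. It vanishes exactly on the Kuhn–Tucker set

$$K(\pi)=\{(z,u):u\in Az,\ -u\in Bz\}. \tag{2.6}$$

The problem is *solvable* if $K(\pi)\ne\emptyset$. Substituting $z=J^Bv$ and $u=z-v$ in (1.2) shows that

$$\operatorname{Fix}(T)=\{z-u:(z,u)\in K(\pi)\}. \tag{2.7}$$

**Definition 2.6.** At each step, a *splitting method* chooses $r,r'>0$ and $q,q'\in X$, receives $J_r^Aq$ and $J_{r'}^Bq'$, and outputs a point. Its choices and outputs are arbitrary functions of the values received so far.

Schemes with finitely many evaluations per iteration are included, by repeating outputs.

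## 3. Splitting Methods for m-Accretive Operators

We begin with three lemmas on Kuhn–Tucker sets, valid for $1<p<\infty$. For convexity and demiclosedness in Hilbert spaces, see [3, 4, 21].

**Lemma 3.1.** *For every problem $\pi$, the set $K(\pi)$ is closed and convex.*

*Proof.* The set is closed, so it suffices to treat midpoints. After translating the graphs, we may assume that $\pm(d,e)\in K(\pi)$. Accretivity of $A$ and of $B$ gives $\langle e,j(d)\rangle=0$. Let $a\in Ax$. Adding the inequalities (2.1) for $(x',a')=\pm(d,e)$, we obtain

$$\langle a,G(x)\rangle+\langle e,F(x)\rangle\ge0, \tag{3.1}$$

where

$$G(x)=j(x+d)+j(x-d),\qquad F(x)=j(x+d)-j(x-d)-2j(d).$$

Pointwise, $G(x)$ has the sign of $x$, and $F(x)=0$ where $d=0$. Where $d\ne0$, we have

$$|F(x)|\le C\min(1,|x|/|d|)\,|G(x)|, \tag{3.2}$$

with $C$ depending only on $p$. Indeed, by homogeneity we may take $d=1$ and $x$ real. Near zero, $F(x)=O(x^2)$ and $G(x)\sim2(p-1)x$. Elsewhere $F/G$ is continuous, and it tends to zero at infinity.

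Define $\beta(x)=C|e|\max(-1,\min(x/|d|,1))$ where $d\ne0$, and $\beta(x)=0$ elsewhere. This map is pointwise nondecreasing, hence accretive, and it is continuous on $X$ by dominated convergence. By Lemma 2.1, some $x$ satisfies $-x-\beta(x)\in Ax$. Now (3.1) and (3.2) give

$$\langle x,G(x)\rangle\le\langle e,F(x)\rangle-\langle\beta(x),G(x)\rangle\le0.$$

Thus $x=0$ and $0\in A0$. The same argument gives $0\in B0$. □

**Lemma 3.2.** *Given $M,\varepsilon>0$, there is $\eta=\eta(M,\varepsilon)\in(0,\varepsilon]$ with the following property. For every problem $\pi$, if $w,w'$ have norms at most $M$ and residuals at most $\eta$, then $\rho_\pi\le\varepsilon$ on the segment $[w,w']$.*

*Proof.* Otherwise there are problems $\pi_n=(A_n,B_n)$, bounded sequences $w_n,w_n'$ whose residuals tend to zero, and $t_n\in[0,1]$ such that

$$\rho_{\pi_n}\big((1-t_n)w_n+t_nw_n'\big)>\varepsilon. \tag{3.3}$$

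In the ultrapower of $X$ along a free ultrafilter, let the graph of $\widetilde A$ consist of the classes of bounded sequences $(x_n,a_n)$ with $a_n\in A_nx_n$. This operator is accretive.

Write $w_n=(z_n,u_n)$. The sequence $J^{A_n}(z_n+u_n)$ is bounded, so $J^{A_n}q_n$ is bounded whenever $q_n$ is. Hence $\widetilde A$ is m-accretive, with resolvent $[q_n]\mapsto[J^{A_n}q_n]$. Define $\widetilde B$ in the same way.

Both $[w_n]$ and $[w_n']$ lie in $K(\widetilde A,\widetilde B)$, which is convex by Lemmas 2.2 and 3.1. This contradicts (3.3). □

The next proof follows Browder's argument for nonexpansive mappings [22].

**Lemma 3.3.** *If $w_n\rightharpoonup w$ and $\rho_\pi(w_n)\to0$, then $w\in K(\pi)$.*

*Proof.* Let $M$ bound the sequence. Fix $\varepsilon_0>0$ and put $\varepsilon_{i+1}=\eta(M,\varepsilon_i)$. Pass to a subsequence with $\rho_\pi(w_i)\le\varepsilon_{i+1}$ for $i\ge0$. For fixed $n$, downward induction on $i$ gives $\rho_\pi\le\varepsilon_i$ on $\operatorname{conv}\{w_i,\dots,w_n\}$. Hence $\rho_\pi\le\varepsilon_0$ on the closed convex hull of the subsequence, which contains $w$. Since $\varepsilon_0$ is arbitrary, $\rho_\pi(w)=0$. □

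### 3.1. Strong Convergence

In this subsection $X$ is separable, $1<p\le2$, and $c_p=4/(p-1)$. The essential use of $p\le2$ is the following estimate.

**Lemma 3.4.** *For all real $s,s',d$,*

$$\int_0^1|\varphi(s-td)-\varphi(s'-td)|\,dt\le c_p|\varphi(s)-\varphi(s')|. \tag{3.4}$$

*Proof.* It suffices to show that $\int_0^1|\sigma-td|^{p-2}dt\le c_p|\sigma|^{p-2}$ for $\sigma\ne0$, and then to integrate over $\sigma$ between $s'$ and $s$. By homogeneity, take $\sigma=1$. If $|d|\le1/2$, the integrand is at most $2$. Otherwise the integral is at most

$$\frac1{|d|}\int_{-|d|/2}^{|d|/2}|\tau|^{p-2}d\tau=\frac{(|d|/2)^{p-2}}{p-1}\le c_p.\qquad\square$$

The next result is the main tool. The known solution $z^\circ$ in it may lie far from $y$.

**Proposition 3.5.** *Let $\pi_n\to\pi=(A,B)$, $(z_n,u_n)\in K(\pi_n)$ and $(z^\circ,u^\circ)\in K(\pi)$. Suppose that $y,h\in X$ and $\delta>0$ satisfy*

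$$|u^\circ|\le h,\qquad\|z_n-y\|\le\delta,\qquad\|(|u_n|-h)_+\|\le\delta$$

*for all $n$. Then for each $\theta\in(0,1)$ there is $(\bar z,\bar u)\in K(\pi)$ with*

$$\|\bar z-y\|\le3\big(\delta+\theta\|z^\circ-y\|\big),\qquad\|(|\bar u|-h)_+\|\le c_p\theta^{-3}\delta. \tag{3.5}$$

*Proof.* For $t\in[0,1]$, put

$$(z_{n,t},u_{n,t})=(1-t)(z^\circ,u^\circ)+t(z_n,u_n),\qquad e_n=(|u_n|-h)_+.$$

These families are bounded, and $|u_{n,t}|\le h+te_n$. Let $\nu$ be the sum of an atom of mass $\theta^2$ at $0$ and the uniform probability measure on $[1-\theta,1]$. Define

$$\Phi_n(x)=\int\|x-z_{n,t}\|^p\,d\nu(t),\qquad G_n(x)=\int j(x-z_{n,t})\,d\nu(t).$$

Then $pG_n$ is the gradient of $\Phi_n$. The functions $\Phi_n$ are uniformly bounded and uniformly Lipschitz on bounded sets. Passing to a subsequence, we may assume that $\Phi_n\to\Phi$ pointwise and that $e_n\rightharpoonup e$, where $e\ge0$ and $\|e\|\le\delta$.

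*Step 1: the point $\bar z$.* The function $\Phi$ is the sum of $\theta^2\|\cdot-z^\circ\|^p$ and a nonnegative continuous convex function. It therefore has a unique minimizer $\bar z$. By uniform convexity, every minimizing sequence converges in norm to $\bar z$.

Put $\sigma=\delta+\theta\|z^\circ-y\|$. For $t\ge1-\theta$ we have $\|z_{n,t}-y\|\le\sigma$. Since $\theta^2\le\theta^p$,

$$(\|\bar z-y\|-\sigma)_+^p\le\Phi(\bar z)\le\Phi(y)\le2\sigma^p.$$

This gives the first estimate in (3.5).

*Step 2: an inequality on the graphs.* Put $g=h+c_p\theta^{-3}e$. We claim that, whenever $a\in Ax$ and $b\in Bx'$,

$$\liminf_{n\to\infty}\Big(\langle a,G_n(x)\rangle+\langle b,G_n(x')\rangle+\langle g,|G_n(x)-G_n(x')|\rangle\Big)\ge0. \tag{3.6}$$

Since $\rho_{\pi_n}(z^\circ,u^\circ)\to0$, Lemma 3.2 gives $\rho_{\pi_n}(z_{n,t},u_{n,t})\to0$ uniformly in $t$. Hence the distances of $(z_{n,t},u_{n,t})$ from the graph of $A_n$, and of $(z_{n,t},-u_{n,t})$ from the graph of $B_n$, tend uniformly to zero. The same holds for $(x,a)$ and $(x',b)$, respectively, because $\pi_n\to\pi$. By (2.1) and the uniform continuity of $j$ on bounded sets,

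$$\langle a,G_n(x)\rangle+\langle b,G_n(x')\rangle\ge\int\langle u_{n,t},\Delta_{n,t}\rangle\,d\nu(t)-o(1), \tag{3.7}$$

where $\Delta_{n,t}=j(x-z_{n,t})-j(x'-z_{n,t})$.

Each $\Delta_{n,t}$ has pointwise the sign of $x-x'$, and $\Delta=\Delta_{n,0}$ does not depend on $n$. Therefore

$$|G_n(x)-G_n(x')|=\int|\Delta_{n,t}|\,d\nu(t)\ge\theta^2|\Delta|. \tag{3.8}$$

Apply Lemma 3.4 pointwise with $s=x-z^\circ$, $s'=x'-z^\circ$ and $d=z_n-z^\circ$. It gives $\int t|\Delta_{n,t}|\,d\nu(t)\le c_p\theta^{-1}|\Delta|$. The integral in (3.7) is thus at least

$$-\langle h,|G_n(x)-G_n(x')|\rangle-c_p\theta^{-1}\langle e_n,|\Delta|\rangle.$$

Since $|\Delta|$ is a fixed element of $L^{p'}$, replacing $e_n$ by $e$ changes this by $o(1)$. Now (3.8) yields (3.6).

*Step 3: the multiplier.* For $\lambda>0$, set $\beta_\lambda(\xi)=\max(-g,\min(\xi/\lambda,g))$. The map

$$(x,x')\mapsto\big(\beta_\lambda(x-x'),-\beta_\lambda(x-x')\big)$$

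is Lipschitz on $X\oplus_pX$. It is also accretive, because $\beta_\lambda(x-x')-\beta_\lambda(v-v')$ and $j(x-v)-j(x'-v')$ have a nonnegative pointwise product. Lemma 2.1, applied to $A\times B$, provides $x_\lambda,x_\lambda'$ such that, with $b_\lambda=\beta_\lambda(x_\lambda-x_\lambda')$,

$$\bar z-x_\lambda-b_\lambda\in Ax_\lambda,\qquad\bar z-x_\lambda'+b_\lambda\in Bx_\lambda'. \tag{3.9}$$

Insert these points in (3.6). For fixed $\lambda$ and $n\to\infty$, we get

$$\langle x_\lambda-\bar z,G_n(x_\lambda)\rangle+\langle x_\lambda'-\bar z,G_n(x_\lambda')\rangle\le\big\langle g-|b_\lambda|,\,|G_n(x_\lambda)-G_n(x_\lambda')|\big\rangle+o(1).$$

The function $g-|b_\lambda|$ lies between $0$ and $g$, and vanishes unless $|x_\lambda-x_\lambda'|\le\lambda g$. Also, $|\varphi(s)-\varphi(s')|\le2|s-s'|^{p-1}$, and $\nu$ has mass at most $2$. So the pairing on the right is at most $4\lambda^{p-1}\|g\|^p$. Using convexity of $\Phi_n$ on the left, we obtain

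$$\Phi(x_\lambda)+\Phi(x_\lambda')-2\Phi(\bar z)\le4p\lambda^{p-1}\|g\|^p.$$

By Step 1, $x_\lambda\to\bar z$ and $x_\lambda'\to\bar z$ as $\lambda\to0$. Along a sequence, $-b_\lambda\rightharpoonup\bar u$ with $|\bar u|\le g$. By (2.2) and (3.9), $(\bar z,\bar u)\in K(\pi)$. Finally, $(|\bar u|-h)_+\le c_p\theta^{-3}e$. □

We now describe the method.

**Data.** Fix a dense sequence $(q_n)$ in $X$ and numbers $\varepsilon_n\ge0$ with $\varepsilon_n\to0$. At step $n$ the method receives $q_n^A,q_n^B$ satisfying

$$\|q_n^A-J^Aq_n\|\le\varepsilon_n,\qquad\|q_n^B-J^Bq_n\|\le\varepsilon_n. \tag{3.10}$$

Let $\mathcal P_n$ be the set of all problems consistent with the first $n$ data, in the sense of (3.10). These sets decrease and contain the true problem $\pi$. Resolvents are nonexpansive and every tail of $(q_n)$ is dense, so

$$\pi_n\in\mathcal P_n\ \text{for all large }n\quad\Longrightarrow\quad\pi_n\to\pi. \tag{3.11}$$

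**Constants.** For each integer $N\ge1$, choose $M_N\ge N$ such that

$$\|f\|,\|h\|\le N,\quad V(f,h')\le V(f,h)\quad\Longrightarrow\quad\|h'\|\le M_N. \tag{3.12}$$

Then choose $\gamma_N\in(0,1)$ such that

$$\|f\|\le N,\quad\|h'\|\le M_N,\quad\|h-h'\|\le2\gamma_N\quad\Longrightarrow\quad V(f,h)\le V(f,h')+2^{-N-1}. \tag{3.13}$$

Finally, put

$$\theta_N=\frac{2^{-N}}{8(N+M_N)},\qquad\delta_N=\min\Big\{\frac{2^{-N}}8,\ \frac{\gamma_N\theta_N^3}{c_p}\Big\}. \tag{3.14}$$

None of these constants depends on the problem.

**Labels.** Fix a countable dense set $Q\subset X$. A *label* is a triple $(y,h,N)$ with $y,h\in Q$, $N\ge1$ an integer, and $\|y\|,\|h\|\le N$. Here $y$ is a guess at a solution, and $h$ is a guess at a pointwise bound for its multiplier. Enumerate the labels once and for all.

A label *fits a problem $\pi'$ at level $k\ge1$, after the label $(y^-,h^-,N^-)$*, if the following conditions hold:

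- **(C1)** $N>k$, and some $(z,u)\in K(\pi')$ satisfies $\|z-y\|\le\delta_N$ and $\|(|u|-h)_+\|\le\delta_N$;
- **(C2)** $\|y-y^-\|\le2^{-k}$;
- **(C3)** $V(|w|,h)\le V(|w|,h^-)+2^{-k}$ whenever $\|w\|\le k$ and $\rho_{\pi'}(w)\le1/N$.

At level $0$ only (C1) is required.

**Iteration.** At step $n$, define labels $\ell_0(n),\dots,\ell_n(n)$ successively by

$$\ell_k(n)=\text{the first label that fits some }\pi'\in\mathcal P_n\text{ at level }k,\text{ after }\ell_{k-1}(n). \tag{3.15}$$

If there is no such label, repeat $\ell_{k-1}(n)$, or take the first label when $k=0$. The output $x_n$ is the first component of $\ell_n(n)$.

The next lemma shows that a label which the data never rule out has a successor that fits the true problem.

**Lemma 3.6.** *Let $\pi$ be solvable. The set*

$$H=\{f\in X:|w|\le f\text{ for some }w\in K(\pi)\}$$

*satisfies the hypotheses of Lemma 2.5; let $\Pi$ be its projection. Suppose that $k\ge1$, that $\pi_n\to\pi$, and that the label $(y^-,h^-,N^-)$ satisfies (C1) at level $k-1$ for every $\pi_n$. Then:*

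(i) *some label fits $\pi$ at level $k$ after $(y^-,h^-,N^-)$;*

(ii) *if $K(\pi)$ has an element of norm at most $k$, then some $(\bar z,\bar u)\in K(\pi)$ satisfies $\|\bar z-y^-\|\le2^{-k}$ and $\|\bar u\|\le\|\Pi h^-\|+1$.*

*Proof.* The set $H$ is nonempty, upward closed and, by Lemma 3.1, convex. Suppose that $|w_i|\le f_i\to f$ with $w_i\in K(\pi)$. Then a weak cluster point $w$ of $(w_i)$ lies in $K(\pi)$ and satisfies $|w|\le f$. Thus $H$ is closed.

Write $L=N^-$, so that $L\ge k$, and put $h'=\Pi h^-$. Choose $w^\circ=(z^\circ,u^\circ)\in K(\pi)$ with $|w^\circ|\le h'$. Since $h'\ge h^-$, Proposition 3.5 applies with $y^-$, $h'$ and $\delta_L$.

*Case 1. No element of $K(\pi)$ has norm at most $k$.* By Lemma 3.3, $\rho_\pi$ is bounded away from zero on $\{\|w\|\le k\}$. Hence (C3) is vacuous for large $N$. Proposition 3.5 with $\theta$ small gives $(\bar z,\bar u)\in K(\pi)$ with $\|\bar z-y^-\|<2^{-k}$. Put $\bar h=|\bar u|$.

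*Case 2. Some element of $K(\pi)$ has norm at most $k$.* By (2.4) and (3.12), $\|z^\circ\|\le\|h'\|\le M_L$. Apply Proposition 3.5 with $\theta=\theta_L$, and put $\bar h=\max(h',|\bar u|)$. By (3.14),

$$\|\bar z-y^-\|\le\tfrac34\,2^{-L}<2^{-k},\qquad\|\bar h-h'\|\le\gamma_L. \tag{3.16}$$

This proves (ii).

Now consider

$$\Psi(w)=V(|w|,h')-V(|w|,h^-)=\text{const}-\langle|w|,j(h')-j(h^-)\rangle.$$

Since $h'\ge h^-$, this continuous function is concave, hence weakly upper semicontinuous. By (2.4), it is nonpositive on $K(\pi)$. Weak compactness and Lemma 3.3 therefore give $\varepsilon>0$ such that $\Psi(w)\le2^{-k-1}$ whenever $\|w\|\le k$ and $\rho_\pi(w)\le\varepsilon$. By (3.13) and (3.16), condition (C3) holds for $\pi$ whenever $N\ge1/\varepsilon$ and $\|h-\bar h\|\le\gamma_L$.

In both cases, first choose $N>\max\{k,\|\bar z\|,\|\bar h\|\}$ large enough for (C3). Then choose $y,h\in Q$ sufficiently close to $\bar z,\bar h$. Since $|\bar u|\le\bar h$, conditions (C1)–(C3) hold for $\pi$. □

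**Theorem 3.7.** *Let $X$ be a separable real $L^p$ space with $1<p\le2$. Let $A,B$ be m-accretive operators in $X$ with $(A+B)^{-1}(0)\ne\emptyset$. Then, for all data satisfying (3.10), the sequence $(x_n)$ generated by (3.15) converges in norm to a point of $(A+B)^{-1}(0)$.*

*Proof.* We first show by induction that, for each $k$, the label $\ell_k(n)$ is eventually constant and fits some member of $\mathcal P_n$ for all large $n$.

Assume this for the preceding levels. Some label $\ell^*$ fits $\pi$ itself at level $k$, after the final label of level $k-1$. For $k=0$ this follows from solvability and the density of $Q$. For $k\ge1$ it follows from (3.11) and Lemma 3.6(i). Once the preceding label has stabilized, the sets of labels eligible in (3.15) decrease with $n$ and all contain $\ell^*$. Their first element is therefore eventually constant. This completes the induction. Denote the final label at level $k$ by $(y_k,h_k,N_k)$.

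By (C2), $(y_k)$ converges to some $z$, with $\|z-y_k\|\le2^{-k}$. Condition (C2) also holds between all consecutive labels chosen at step $n$, whether or not they have stabilized. Hence, for fixed $k$, we have $\|x_n-y_k\|\le2^{-k}$ for all large $n$. Thus $x_n\to z$.

It remains to show that $z$ solves (1.1). Fix $w^*\in K(\pi)$ and an integer $k\ge\max\{1,\|w^*\|\}$. For large $n$, the final label at level $k$ fits some $\pi_n\in\mathcal P_n$. By (3.11), $\rho_{\pi_n}(w^*)\to0$. So (C3) gives

$$V(|w^*|,h_k)\le V(|w^*|,h_{k-1})+2^{-k}. \tag{3.17}$$

The sequence $V(|w^*|,h_k)$ is therefore bounded. By (2.4), so is $V(|w^*|,\Pi h_k)$, and hence $(\Pi h_k)$ is bounded in $X$.

For large $k$, Lemma 3.6(ii) now gives $(\bar z_k,\bar u_k)\in K(\pi)$ with $\bar z_k\to z$ and $(\bar u_k)$ bounded. If $u$ is a weak cluster point of $(\bar u_k)$, then $(z,u)\in K(\pi)$ by (2.2). □

### 3.2. Failure of Weak Convergence

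The proof above gives no control on the bounds $h$ at levels that have not yet stabilized, so the method produces no multiplier. We show that this cannot be repaired. In this subsection $1<p<\infty$ and $p\ne2$.

**Lemma 3.8.** *For every $U>0$ there are a probability measure $\nu$ with four atoms, a linear accretive operator $L$ on $E=L^p(\nu)$, a number $\kappa\ge U$ and a nonzero $d\in E$ such that*

$$L1=\kappa1,\qquad\langle1,j(d)\rangle=\langle Ld,j(d)\rangle=0,\qquad\|d\|=1,\qquad\|U1+Ld\|\le1. \tag{3.18}$$

*Proof.* Choose $\varepsilon\in(0,1)$ with $2U\varepsilon^{1/p}\le1$. Give the atoms masses $\varepsilon/2,\ \varepsilon/2,\ (1-\varepsilon)/2,\ (1-\varepsilon)/2$. Because $p\ne2$, there are $\alpha,\beta>0$ such that

$$\varepsilon\alpha^{p-2}=(1-\varepsilon)\beta^{p-2}$$

and $d=(\alpha,-\alpha,\beta,-\beta)$ has norm $1$. Put $g=(U,U,-U,-U)$ and

$$c(x)=\langle x,j(d)\rangle,\qquad l(x)=\int g|d|^{p-2}x\,d\nu.$$

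Then $c(1)=c(g)=l(1)=l(d)=0$. Define

$$L_0x=c(x)g-(p-1)l(x)d,\qquad Lx=L_0x+\kappa\big(x-c(x)d\big).$$

We have $L1=\kappa1$ and $Ld=g$, so (3.18) holds for every $\kappa$.

To check accretivity, let $x=d+\zeta$ with $c(\zeta)=0$. Then $\langle Lx,j(x)\rangle=s(\zeta)+\kappa r(\zeta)$, where

$$s(\zeta)=\langle g-(p-1)l(\zeta)d,\,j(d+\zeta)\rangle,\qquad r(\zeta)=\langle\zeta,j(d+\zeta)-j(d)\rangle.$$

Here $r(\zeta)>0$ for $\zeta\ne0$. No coordinate of $d$ vanishes, so near $\zeta=0$

$$j(d+\zeta)=j(d)+(p-1)|d|^{p-2}\zeta+O(\|\zeta\|^2).$$

The linear terms in $s$ cancel. Thus $s(\zeta)=O(\|\zeta\|^2)$ near zero, while $r(\zeta)$ is at least a positive multiple of $\|\zeta\|^2$ there. At infinity, $s(\zeta)=O(\|\zeta\|^p)$ and $r(\zeta)\sim\|\zeta\|^p$. Hence $|s|/r$ is bounded.

For large $\kappa$, it follows that $\langle Lx,j(x)\rangle\ge0$ whenever $c(x)=1$. Homogeneity and continuity extend this to all $x$. □

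Let $(\Omega,\mu)$ be a nonatomic probability space, partitioned into *blocks* $\Omega_i$ of measure $2^{-i}$, $i\ge1$. Let $m_i(v)$ be the mean of $v$ on $\Omega_i$, so that

$$\|v\|\ge2^{-i}|m_i(v)|. \tag{3.19}$$

Apply Lemma 3.8 with $U_i=4^i$ to obtain $\nu_i,E_i,L_i,\kappa_i,d_i$. Using Lemma 2.4, we define m-accretive operators $A_i,B_i$ in $L^p(\Omega_i)$, with normalized measure, in one of two ways.

*Undivided block.* For constant $x$, put $A_ix=U_i+\kappa_ix+\ker m_i$. Let $B_i$ have domain $\{0\}$, with $B_i0=L^p(\Omega_i)$. Then

$$J_r^{A_i}q=\frac{m_i(q)-rU_i}{1+r\kappa_i},\qquad J_r^{B_i}q=0. \tag{3.20}$$

The Kuhn–Tucker pairs are the pairs $(0,u)$ with $m_i(u)=U_i$.

*Divided block.* Partition $\Omega_i$ into four sets whose relative measures are given by $\nu_i$. Identify the corresponding step functions with $E_i$, and let $\mathbb E_i$ be the conditional expectation onto them. Let $P_iq=\langle q,j(d_i)\rangle d_i$, which is a contractive projection. Put $A_ix=U_i+L_ix+\ker\mathbb E_i$ for $x\in E_i$, and $B_ix=\ker P_i$ for $x\in\mathbb Rd_i$. Then

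$$J_r^{A_i}q=(I+rL_i)^{-1}(\mathbb E_iq-rU_i),\qquad J_r^{B_i}q=P_i\mathbb E_iq. \tag{3.21}$$

By (3.18), $(d_i,U_i+L_id_i)$ is a Kuhn–Tucker pair whose components have norm at most $1$.

Let $A,B$ be the direct sums of these operators in $L^p(\Omega)$. Their graphs are affine subspaces. They are m-accretive, since the block resolvents are nonexpansive, $|J^{A_i}0|\le1$ and $J^{B_i}0=0$. The construction has two properties:

- **(P1)** If at most one block is undivided, the problem is solvable.
- **(P2)** If $\mathbb E_iq$ is constant, then (3.20) and (3.21) agree at $q$ for every $r>0$.

**Theorem 3.9.** *Let $1<p<\infty$, $p\ne2$. For every splitting method in $L^p[0,1]$ there is a solvable problem with affine graphs for which the outputs do not converge weakly to a fixed point of (1.2). In particular, no splitting method converges weakly to a Kuhn–Tucker pair for every solvable problem.*

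*Proof.* We build the problem while the method runs. Initially all blocks are undivided and the first block is marked. At step $n$, do the following.

1. Answer the two queries using the current operators. Let $v_n$ be the output.
2. If the marked block $\Omega_i$ satisfies $|m_i(v_n)|\ge U_i/2$, move the mark to an undivided block of larger index.
3. Divide the first undivided, unmarked block. By Lemma 2.3, choose its partition so that every point queried so far has constant conditional expectation on that block.

In the final problem, a block is divided if it was divided at some step. By (P2), all the answers given are exact resolvent values of this problem. So $(v_n)$ is its output sequence. At most one block stays undivided, and the problem is solvable by (P1).

If the mark moves infinitely often, then (3.19) shows that $(v_n)$ is unbounded, so it does not converge weakly.

Otherwise the mark stays on an undivided block $\Omega_i$, and $|m_i(v_n)|<U_i/2$ for all large $n$. By (2.7), every fixed point $v$ satisfies $m_i(v)=-U_i$. Thus no fixed point is a weak limit of $(v_n)$.

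The last assertion follows from (2.7). □

**Theorem 3.10.** *Let $1<p<\infty$, $p\ne2$.*

(i) *In $L^p[0,1]$ there are a solvable problem and a closed sublattice $X_0$, invariant under all $J_r^A$ and $J_r^B$, that contains no zero of $A+B$.*

(ii) *If $\Gamma$ is uncountable, no splitting method in $L^p([0,1]^\Gamma)$, with product measure, converges weakly to a zero for every solvable problem.*

*Proof.* When all blocks are divided, the problem is solvable. Every zero is a multiple of $d_i$ on each block $\Omega_i$. The function $0$ is not a zero, since its multiplier would satisfy $m_i(u)=4^i$ for all $i$, contrary to (3.19).

(i) Divide all blocks, and let $X_0$ consist of the functions that are constant on each block. It is invariant by (P2). No $d_i$ is constant, so $X_0$ contains no zero.

(ii) Define the blocks by one coordinate, and run the method with all blocks undivided. The blocks, queries and outputs depend only on a countable set $\Gamma_0$ of coordinates. Now divide every block according to a coordinate outside $\Gamma_0$. By independence and (P2), the run is unchanged. Its outputs lie in the weakly closed subspace of functions that depend only on $\Gamma_0$. A zero in this subspace would vanish on every block, which is impossible. □

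*Remark 3.11.* Consider an iteration whose initial and anchor points lie in $X_0$, for instance at $0$. If it uses only resolvents, linear combinations and lattice operations, it stays in $X_0$, however its coefficients and step sizes are chosen. For the problem in part (i), it then has no zero as a weak cluster point. This covers the Douglas–Rachford and Peaceman–Rachford methods and their Mann and Halpern variants. Part (ii) shows that separability cannot be omitted from Theorem 3.7 when $p<2$.

## 4. Applications

Throughout this section, $X$ is a separable real $L^p$ space with $1<p\le2$, and methods are understood as in Definition 2.6.

### 4.1. Finite Sums

**Corollary 4.1.** *For each $m\ge2$ there is a method that evaluates each of $J^{A_1},\dots,J^{A_m}$ once per step and converges in norm to a zero of $A_1+\dots+A_m$, for all m-accretive $A_1,\dots,A_m$ whose sum has a zero.*

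*Proof.* The $\ell^p$-sum $X^m$ is a separable $L^p$ space. Averaging the components defines a contractive projection $P$ onto its diagonal. Put $A=A_1\times\dots\times A_m$, and let $Bx=\ker P$ for $x$ in the diagonal. Both operators are m-accretive, the second by Lemma 2.4. The zeros of $A+B$ are the points $(z,\dots,z)$ with $0\in\sum_iA_iz$. Apply Theorem 3.7. □

### 4.2. The Resolvent of a Sum

An implicit time step for the evolution inclusion $u'+Au+Bu\ni0$ requires the resolvent of $A+B$. The next result does not assume that this sum, or its closure, is m-accretive.

**Corollary 4.2.** *For each $f\in X$ there is a splitting method that converges in norm to $(I+A+B)^{-1}f$ for all m-accretive $A,B$ such that $f$ lies in the range of $I+A+B$.*

*Proof.* The operator $A'x=Ax+x-f$ is m-accretive, with $J^{A'}q=J_{1/2}^A((q+f)/2)$. Apply Theorem 3.7 to $(A',B)$. □

### 4.3. Variational Inequality Problems

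Let $C\subset X$ be closed and convex, and suppose that there is a sunny nonexpansive retraction $Q_C$ of $X$ onto $C$. This is a retraction satisfying

$$\langle q-Q_Cq,\,j(y-Q_Cq)\rangle\le0\qquad(q\in X,\ y\in C). \tag{4.1}$$

Consider the problem of finding $z\in C$ such that, for some $a\in Az$,

$$\langle a,j(y-z)\rangle\ge0\qquad(y\in C). \tag{4.2}$$

For inverse strongly accretive $A$, this problem was studied in [23].

**Corollary 4.3.** *There is a method that evaluates $J^A$ and $Q_C$ once per step and converges in norm to a solution of (4.2), for every such $C$ and every m-accretive $A$ for which (4.2) is solvable.*

*Proof.* For $z\in C$, put

$$Bz=\{b:\langle b,j(y-z)\rangle\le0\text{ for all }y\in C\}.$$

Adding the defining inequalities at two points shows that $B$ is accretive. By (4.1), it is m-accretive with $J^B=Q_C$. The solutions of (4.2) are exactly the zeros of $A+B$, so Theorem 3.7 applies. □

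## References

[1] P.-L. Lions and B. Mercier, "Splitting algorithms for the sum of two nonlinear operators," *SIAM Journal on Numerical Analysis*, vol. 16, pp. 964–979, 1979.

[2] B. F. Svaiter, "On weak convergence of the Douglas–Rachford method," *SIAM Journal on Control and Optimization*, vol. 49, pp. 280–287, 2011.

[3] J. Eckstein and B. F. Svaiter, "A family of projective splitting methods for the sum of two maximal monotone operators," *Mathematical Programming*, vol. 111, pp. 173–199, 2008.

[4] A. Alotaibi, P. L. Combettes, and N. Shahzad, "Best approximation from the Kuhn-Tucker set of composite monotone inclusions," *Numerical Functional Analysis and Optimization*, vol. 36, pp. 1513–1532, 2015.

[5] P. L. Combettes and Q. V. Nguyen, "Solving composite monotone inclusions in reflexive Banach spaces by constructing best Bregman approximations from their Kuhn-Tucker set," *Journal of Convex Analysis*, vol. 23, pp. 481–510, 2016.

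[6] G. López, V. Martín-Márquez, F. Wang, and H.-K. Xu, "Forward-backward splitting methods for accretive operators in Banach spaces," *Abstract and Applied Analysis*, vol. 2012, Article ID 109236, 2012.

[7] A. Contreras and J. Peypouquet, "Forward-backward approximation of evolution equations in finite and infinite horizon," arXiv:1912.06225, 2019.

[8] S. Reich, "Product formulas, nonlinear semigroups, and accretive operators," *Journal of Functional Analysis*, vol. 36, pp. 147–168, 1980.

[9] Y. Kobayashi, "Product formula for nonlinear contraction semigroups in Banach spaces," *Hiroshima Mathematical Journal*, vol. 17, pp. 129–140, 1987.

[10] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[11] E. K. Ryu, "Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting," *Mathematical Programming*, vol. 182, pp. 233–273, 2020.

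[12] Z. Opial, "Weak convergence of the sequence of successive approximations for nonexpansive mappings," *Bulletin of the American Mathematical Society*, vol. 73, pp. 591–597, 1967.

[13] L. M. Bregman, "The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming," *USSR Computational Mathematics and Mathematical Physics*, vol. 7, pp. 200–217, 1967.

[14] N. Buchbinder and J. Naor, "Online primal-dual algorithms for covering and packing," *Mathematics of Operations Research*, vol. 34, pp. 270–286, 2009.

[15] E. M. Gold, "Language identification in the limit," *Information and Control*, vol. 10, pp. 447–474, 1967.

[16] H.-K. Xu, "Inequalities in Banach spaces with applications," *Nonlinear Analysis*, vol. 16, pp. 1127–1138, 1991.

[17] T. Kato, "Nonlinear semigroups and evolution equations," *Journal of the Mathematical Society of Japan*, vol. 19, pp. 508–520, 1967.

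[18] V. Barbu, "Continuous perturbations of nonlinear m-accretive operators in Banach spaces," *Bollettino della Unione Matematica Italiana*, vol. 6, pp. 270–278, 1972.

[19] S. Heinrich, "Ultraproducts in Banach space theory," *Journal für die reine und angewandte Mathematik*, vol. 313, pp. 72–104, 1980.

[20] J. Diestel and J. J. Uhl, *Vector Measures*, American Mathematical Society, 1977.

[21] H. H. Bauschke, "New demiclosedness principles for (firmly) nonexpansive operators," arXiv:1103.0991, 2011.

[22] F. E. Browder, "Semicontractive and semiaccretive nonlinear mappings in Banach spaces," *Bulletin of the American Mathematical Society*, vol. 74, pp. 660–665, 1968.

[23] K. Aoyama, H. Iiduka, and W. Takahashi, "Weak convergence of an iterative sequence for accretive operators in Banach spaces," *Fixed Point Theory and Applications*, vol. 2006, Article ID 35390, 2006.
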